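# Almost Perfect Conditional Generative Models Are Not Sufficient to Sample Causal Effects, Unless Noise Is Added

Claude

*Autonomous unpublished manuscript*

## Abstract

The ID-GEN algorithm of Rahman, Jordan and Kocaoglu samples from any identifiable interventional distribution, provided its conditional generative models are exact. We ask what happens when each model is within Wasserstein distance $\varepsilon$ of its target at every input. The error of ID-GEN need not vanish with $\varepsilon$: a generator can hide a confounder in the fine detail of its output, where the next model learns to read it. We show that adding Gaussian noise after every generator repairs this for every identifiable effect. For positive Lipschitz densities the error becomes $O(\sqrt\varepsilon)$, with an exponent independent of the dimension and of the number of retraining rounds. For a single treatment, we determine the best error obtainable from models trained in causal order, on every graph. It is $\Theta(\sqrt\varepsilon)$ if the graph contains a structure we call a trap, and $\Theta(\varepsilon)$ otherwise. Our algorithm attains both rates. When there is a trap, every method that is exact on exact models has worst-case error bounded away from zero.

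## 1 Introduction

Generative models make it possible to simulate interventions on images and text. Rahman, Jordan and Kocaoglu [1] showed that conditional generators suffice for every identifiable effect, even with latent confounders. Their algorithm, ID-GEN, trains some models on real data, generates synthetic data with them, and trains further models on the result. Its guarantee assumes that all models are exact. A trained generator is at best close to its target, and closeness is often certified in a Wasserstein distance [6], which permits small changes to every sample.

Consider the napkin graph used in [1]: $W\to Z\to X\to Y$, with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Let the variables be angles with joint density $1+b\cos(w+y)$, for a small constant $b>0$. Then $P_x(y)$ is uniform. Suppose all generators are exact except the one for $X$, which should be uniform but has density
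$$1+b\cos(Kx)\cos w .$$
Moving each sample by at most $b/K$ would correct it. ID-GEN generates synthetic data, drops $W$, and trains a model for $Y$ given $X$ and $Z$. That model learns
$$1+\tfrac{b^2}{2}\cos(Kx)\cos y .$$
As $K\to\infty$ the generator becomes perfect, but the spurious effect keeps its size. The generated $X$ carries a watermark of $W$, so dropping $W$ does not remove its influence.

In this paper, we determine how accurately causal effects can be sampled from such models. Our contributions are the following.

- We add noise to every generated variable and prove that this stabilizes ID-GEN for every identifiable effect.
- We define traps, which can be found in polynomial time. A trap makes exact soundness incompatible with stability, and makes our rate optimal.
- We prove that, for one treatment, traps are the only obstacle to a quadratically better rate.

## 2 Background

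**Structural causal models.** Let $G$ be an acyclic directed mixed graph on a set $\mathbf V$ of $n$ variables. Each bidirected edge carries an independent latent variable. Each observed variable takes values in the torus $(\mathbb R/2\pi\mathbb Z)^d$, $d\ge3$, and has a positive conditional density given its parents and incident latents. All densities and integrals refer to the uniform probability measure.

Fix $\beta\in(0,1]$ and $L\ge2$. Let $\|f\|_\beta$ be the supremum norm plus the $\beta$-Hölder seminorm. The class $\mathcal C$ consists of the structural causal models (SCMs) on $G$ whose observational density satisfies $p\ge1/L$ and $\|p\|_\beta\le L$. Constants $c,C>0$ depend only on $G$, the query, $d$, $\beta$ and $L$.

**Identification.** Ancestor sets $An(\cdot)$ include their arguments. A set is *ancestral* if it contains its ancestors. A *c-component* is a maximal set connected by bidirected edges. Let $Q[A]$ be the density of $A$ when all other variables are intervened on. It depends only on $A$ and its parents. For a topological order and $v\in A$, put $q_A(v)=Q[A_{\le v}]/Q[A_{<v}]$, a conditional density of $v$ given earlier variables.

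For disjoint nonempty $\mathbf X,\mathbf Y$, let $D=An_{G[\mathbf V\setminus\mathbf X]}(\mathbf Y)$. We use three facts of Tian and Pearl [2], whose proofs apply unchanged to densities.

- **(F1)** If $A'$ is ancestral in $G[A]$, then $Q[A']=\int Q[A]\,d(A\setminus A')$.
- **(F2)** If $A'$ is a c-component of $G[A]$, then $Q[A']=\prod_{v\in A'}q_A(v)$. Also $q_A(v)=Q[B]/Q[B\setminus v]$, where $B$ is the c-component of $v$ in $G[A_{\le v}]$.
- **(F3)** $P_{\mathbf x}(\mathbf y)=\int\prod_S Q[S]\,d(D\setminus\mathbf Y)$, where $S$ ranges over the c-components of $G[D]$.

A *hedge* for such an $S$ is a bidirected-connected set $F\supsetneq S$ such that every sink of $G[F]$ lies in $S$. The effect is identifiable exactly when no $S$ has a hedge [3]. We assume identifiability throughout and use continuous versions of identified densities.

**Accurate models.** For $\varepsilon\in(0,1]$, a model $M$ is *$\varepsilon$-accurate* for a conditional law $k$ if $W_2(M(\cdot|i),k(\cdot|i))\le\varepsilon$ for every input $i$. A model trained on synthetic data is compared with the conditional law of those data. The *error* of a sampler $\hat P$ is
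$$\int W_1(\hat P_{\mathbf x},P_{\mathbf x})\,d\mathbf x,$$
where both laws are laws of $\mathbf Y$.

## 3 Noisy ID-GEN: interventional sampling with inexact models

### 3.1 ID-GEN and the challenge of inexact models

Call $P(v\mid A)$ a *forward conditional* if $v\notin A$ and both $A$ and $A\cup\{v\}$ are ancestral. These are the conditionals of a variable given its past in some causal order. They include all models that ID-GEN trains on real data.

A *procedure* receives a complete description of one model for each forward conditional and returns a sampler. It may know $\varepsilon,\beta,L$ and use unlimited computation. Let $\mathcal R(\varepsilon)$ be the infimum, over procedures, of the worst expected error over SCMs in $\mathcal C$ and $\varepsilon$-accurate models.

A procedure is *sound* if it returns the true effect whenever it receives the exact conditionals of an SCM on $G$ with a smooth positive density. ID-GEN with exact retraining is sound [1].

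**Definition 3.1 (Trap).** Let $X\in\mathbf X$, and let $T$ be the c-component of $X$ in $G[An(X)]$. Let $S$ be a c-component of $G[D]$ containing a child of $X$. A *trap* for $(X,S)$ is a bidirected-connected set $F\supseteq S\cup T$ such that every sink of $G[F]$ lies in $S\cup T$.

To find a trap, start with $A=\mathbf V$. Alternately replace $A$ by $An_{G[A]}(S\cup T)$ and by the c-component of $S$ in $G[A]$. Every trap stays inside $A$, and $T\subseteq A$ as long as $X\in A$. Thus either $X$ leaves $A$ and there is no trap, or $A$ stops shrinking and is a trap.

### 3.2 Recursive training with noise and interventional sampling

Algorithm 1 is an iterative form of ID-GEN with two changes. Every model output receives independent $N(0,h^2I)$ noise, reduced modulo $2\pi$, before it is stored or passed on. Also, when there is no trap, the treatment is *held* as an external input and is not generated, so it cannot carry a watermark.

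The subroutine $\mathrm{Regenerate}(\mathcal D,A)$ trains on the data set $\mathcal D$ a model for each $v\in A$ given $\mathbf V_{<v}$. It then creates a new data set by ancestral sampling. Variables outside $A$ are drawn independently and uniformly, and so is $X$ if it is held.

> **Algorithm 1: Noisy ID-GEN**
>
> 1. Fix a topological order. If $\mathbf X=\{X\}$, let it begin with $An(X)$.
> 2. For each c-component $S$ of $G[D]$:
>    - (a) Hold $X$ if $\mathbf X=\{X\}$, $X$ has a child in $S$, and $(X,S)$ has no trap.
>    - (b) Set $A=\mathbf V$ and $\mathcal D=\mathrm{Regenerate}(\text{real data},\mathbf V)$.
>    - (c) Replace $A$ by $An_{G[A]}(S\cup T)$ if $X$ is held and $X\in A$, and by $An_{G[A]}(S)$ otherwise. Overwrite the columns just removed from $A$ with fresh uniform values.
>    - (d) Replace $A$ by the c-component of $S$ in $G[A]$. Set $\mathcal D=\mathrm{Regenerate}(\mathcal D,A)$.
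>    - (e) If $A\ne S$, return to (c). Otherwise train on $\mathcal D$ a final model for each $v\in S$ given $\mathbf V_{<v}$.
> 3. Set $\mathbf X=\mathbf x$ and draw the other variables outside $D$ uniformly. Sample $D$ ancestrally from the final models. If $S$ has no parent in $\mathbf X$, its models receive fresh uniform values in place of $\mathbf x$.

**Algorithm simulation.** In the napkin graph, $S=\{Y\}$ and $T=\{W,X\}$. The set $\{W,X,Y\}$ is a trap, so $X$ is generated. Noise of size $h\gg1/K$ erases the watermark before $Y$ is retrained. A watermark wide enough to survive the noise has amplitude $O(\varepsilon/h)$, while the noise causes a bias of $O(h^\beta)$.

**Theorem 3.2 (Stability).** *Let the SCM be in $\mathcal C$, let $h\in(0,1]$, and put $\eta=h^\beta+\varepsilon/h$. Run Algorithm 1, or the original ID-GEN with uniform draws for its intervened variables and the same output noise. If every model is $\varepsilon$-accurate, then*
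$$\int \mathrm{TV}(\hat P_{\mathbf x},P_{\mathbf x})\,d\mathbf x\le C\eta .$$
*For every randomized intervention with density $\pi$ satisfying $\|\pi\|_\beta\le L$,*
$$W_1\Big(\int\hat P_{\mathbf x}\,\pi(\mathbf x)\,d\mathbf x,\ \int P_{\mathbf x}\,\pi(\mathbf x)\,d\mathbf x\Big)\le C\eta^2 .$$

From now on take $h=\varepsilon^{1/(1+\beta)}$, so that $\eta=2\varepsilon^{\beta/(1+\beta)}$.

**Theorem 3.3 (Traps).** *Suppose some pair $(X,S)$ has a trap.*

*(a) There is one SCM in $\mathcal C$ such that, for every $\varepsilon$, some $\varepsilon$-accurate models give every sound procedure error at least $c$. Only the models for $X$ are inexact.*

*(b) $\mathcal R(\varepsilon)=\Theta(\varepsilon^{\beta/(1+\beta)})$.*

**Theorem 3.4 (No trap).** *Suppose $\mathbf X=\{X\}$ and there is no trap. With $\varepsilon$-accurate models, Algorithm 1 satisfies*
$$W_1(\hat P_x,P_x)\le C\varepsilon^{2\beta/(1+\beta)}\quad\text{for every }x.$$
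*If $\beta=1$ or $D\ne\mathbf Y$, then $\mathcal R(\varepsilon)=\Theta(\varepsilon^{2\beta/(1+\beta)})$.*

**Corollary 3.5 (Dichotomy).** *For Lipschitz densities and any identifiable effect of one treatment, $\mathcal R(\varepsilon)$ is $\Theta(\sqrt\varepsilon)$ if there is a trap and $\Theta(\varepsilon)$ otherwise. Algorithm 1 attains both rates.*

The square root is a cost of training in causal order. Models that generate a treatment's causes from the treatment avoid it.

**Proposition 3.6.** *Let $\beta=1$. Given $\varepsilon$-accurate models for $P(\mathbf V\setminus\mathbf X'\mid\mathbf X')$ for all $\mathbf X'\subseteq\mathbf X$, every identifiable effect can be recovered with error $O(\varepsilon)$, with no restriction on computation.*

Proofs are in Appendix B.

## 4 Examples

We apply the results to the graphs of [1], with continuous variables and $\beta=1$.

**Graphs without traps.** If $T=\{X\}$, a trap would be a hedge, so identifiable effects have rate $\Theta(\varepsilon)$. This covers the front-door, back-door, CelebA and chest X-ray graphs of [1].

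**The napkin effect $P_x(y)$.** This is the query of their Colored-MNIST experiment. The worst-case error is $\Theta(1)$ for ID-GEN. Noise reduces it to $\Theta(\sqrt\varepsilon)$, and no procedure does better.

**The napkin effect $P_w(y)$.** This query has no trap, yet ID-GEN still needs noise. It trains the same faulty model for $Y$ as in Section 1. Suppose the model for $X$ in the final network has density $1+b\cos(Kx)$, again within $b/K$ of uniform. Then $Y$ receives density $1+\frac{b^3}{4}\cos y$, although it should be uniform. Algorithm 1 has error $O(\varepsilon)$.

## 5 Related work

Rahman et al. [1] treat all identifiable effects with exact models. On finite alphabets, Bhattacharyya et al. [7] give total variation guarantees, and Schulman and Srivastava [8] study the condition number of identification. Their error measures exclude the perturbations considered here.

Cheridito and Eckstein [9] prove Wasserstein-type continuity of treatment effects for directed acyclic graphs. Tamano and Imaizumi [15] and Dance et al. [16] study generative estimators under covariate adjustment. Guo et al. [17] construct doubly robust estimators for the napkin graph. To our knowledge, no earlier work gives Wasserstein error rates for all identifiable effects, or a graphical criterion for the optimal rate.

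Rapidly varying functions are a known source of instability in causal estimation [12] and conditional independence testing [13]; see also Bellot [14]. Chu et al. [4] observed generators hiding information in fine detail. Ho et al. [5] add noise between cascaded generators to limit compounding errors, and we borrow this remedy.

Smoothing inequalities from Wasserstein distance to stronger distances appear in Chae and Walker [11] and Blanchet et al. [10]. They underlie the exponent $\beta/(1+\beta)$. Lemma B.2 uses the product-of-errors remainder familiar from semiparametric statistics. Lemma B.4 adapts the parity constructions of Shpitser and Pearl [3] and Evans [18].

## 6 Conclusion

Arbitrarily accurate generators can produce a false causal effect when one is trained on the output of another. Noise restores convergence for every identifiable effect. For one treatment and Lipschitz densities it also gives the optimal rate, and the presence of a trap determines that rate.

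## References

1. M. M. Rahman, M. Jordan, M. Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. NeurIPS, 2024.
2. J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002. Also J. Tian, *Studies in Causal Reasoning and Learning*, PhD thesis, UCLA, 2002.
3. I. Shpitser, J. Pearl. Complete identification methods for the causal hierarchy. JMLR, 2008.
4. C. Chu, A. Zhmoginov, M. Sandler. CycleGAN, a master of steganography. Preprint, 2017.
5. J. Ho et al. Cascaded diffusion models for high fidelity image generation. JMLR, 2022.
6. J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.
7. A. Bhattacharyya et al. Efficient inference of interventional distributions. arXiv:2107.11712.
8. L. Schulman, P. Srivastava. Stability of causal inference. UAI, 2016.
9. P. Cheridito, S. Eckstein. Optimal transport and Wasserstein distances for causal models. Bernoulli, 2025.
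10. J. Blanchet, M. Larsson, J. Park, J. Wiesel. Bounding adapted Wasserstein metrics. Preprint, 2024.
11. M. Chae, S. Walker. Wasserstein upper bounds of the total variation for smooth densities. Statistics & Probability Letters, 2020.
12. J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.
13. R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Annals of Statistics, 2020.
14. A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185.
15. S. Tamano, M. Imaizumi. Extended Wasserstein-GAN approach to causal distribution learning. arXiv:2605.10206.
16. H. Dance, J. Xi, P. Orbanz, B. Bloem-Reddy. Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.
17. A. Guo, L. Liu, D. Benkeser, R. Nabi. Causal inference with the "napkin graph". arXiv:2512.19861.
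18. R. Evans. Margins of discrete Bayesian networks. Annals of Statistics, 2018.

## A Limitations and future work

i) We assume positive Hölder densities on a torus, which excludes data supported on a lower-dimensional manifold. ii) The constants depend on the dimension and the graph, although the exponents in Theorem 3.2 do not. iii) Tuning $h$ requires an upper bound on $\varepsilon$. iv) Theorems 3.2 and 3.3 allow several treatments, but we do not determine the optimal rate for several treatments without a trap. v) For one treatment without a trap, the case $\beta<1$, $D=\mathbf Y$ is also left open.

## B Theoretical analysis

### B.1 Stability

Call a law *regular* if its density is at least $c$ and has $\|\cdot\|_\beta\le C$. Marginals, products and quotients of such densities obey bounds of the same kind. Write $\lambda f=\int f\,d\lambda$ and $H^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2$. For regular $R$, write $\hat R\approx R$ if
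$$H(\hat R,R)\le C\eta\qquad\text{and}\qquad|\hat Rf-Rf|\le C\eta^2\|f\|_\beta\ \text{ for all }f .$$
This relation survives dropping coordinates and appending independent uniform coordinates. The next two lemmas show that it also survives training a model and using it in another network.

Let $N$ denote the addition of noise to the output coordinate $v$. Thus $Nf(i,v)=\mathbb E f(i,v+hZ)$ for a standard Gaussian vector $Z$.

**Lemma B.1 (Training).** *Let $R=\mu\otimes k$ be regular and let $\hat R=\hat\mu\otimes\tilde k\approx R$. If $M$ is $\varepsilon$-accurate for $\tilde k$, then $\hat\mu\otimes MN\approx R$.*

*Proof.* We compare consecutive laws in the list $\hat\mu\otimes MN,\ \hat RN,\ RN,\ R$.

Gaussians with covariance $h^2I$ and means $a,a'$ satisfy $H^2\le|a-a'|^2/(4h^2)$. Reduction modulo $2\pi$ does not increase $H$. Optimal coupling and joint convexity of $H^2$ therefore bound the first Hellinger distance by $\varepsilon/(2h)$. The second is at most $H(\hat R,R)$ by data processing. The third is at most $Ch^\beta$, since $|RN-R|\le Ch^\beta$ and $R\ge c$.

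Now let $\|f\|_\beta\le1$. We have
$$\nabla_vNf=h^{-1}\,\mathbb E\big[Z\,(f(i,v+hZ)-f(i,v))\big],$$
so $Nf$ is $Ch^{\beta-1}$-Lipschitz in $v$. The first difference of expectations is thus at most $C\varepsilon h^{\beta-1}\le C\eta^2$. The second is at most $C\eta^2$ because $\|Nf\|_\beta\le1$. For the third, translation invariance and the symmetry of $Z$ give
$$\int R\,(Nf-f)=-\tfrac12\,\mathbb E\int\big(R(i,v+hZ)-R(i,v)\big)\big(f(i,v+hZ)-f(i,v)\big),$$
which is $O(h^{2\beta})$. ∎

This proof needs accuracy only in mean square over the training inputs.

**Lemma B.2 (Rewiring).** *Let $\mu(i)k(v|i)$ and $\nu(i,j)$ be regular. If $\hat\mu\otimes\hat k\approx\mu\otimes k$ and $\hat\nu\approx\nu$, then $\hat\nu\otimes\hat k\approx\nu\otimes k$.*

*Proof.* For probability laws $\lambda,\lambda'$ and bounded $g$,
$$\lambda g^2\le2\lambda'g^2+2\|g\|_\infty^2H^2(\lambda,\lambda'),\tag{1}$$
$$|\lambda g-\lambda'g|\le H(\lambda,\lambda')\,(2\lambda g^2+2\lambda'g^2)^{1/2}.\tag{2}$$
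The first follows from $\lambda\le2\lambda'+2(\sqrt\lambda-\sqrt{\lambda'})^2$, and the second from Cauchy–Schwarz.

Put $\delta(i)=H(\hat k(\cdot|i),k(\cdot|i))\le\sqrt2$. Then
$$(\hat\mu\delta^2)^{1/2}=H(\hat\mu\otimes\hat k,\hat\mu\otimes k)\le H(\hat\mu\otimes\hat k,\mu\otimes k)+H(\mu,\hat\mu)\le C\eta .$$
Apply (1), then $\nu(i)\le C\mu(i)$, then (1) again. This gives
$$\hat\mu\delta^2,\quad\mu\delta^2,\quad\nu\delta^2,\quad\hat\nu\delta^2\ \le\ C\eta^2 .\tag{3}$$
Hence $H(\hat\nu\otimes\hat k,\nu\otimes k)\le(\hat\nu\delta^2)^{1/2}+H(\hat\nu,\nu)\le C\eta$.

For $f(i,j,v)$ with $\|f\|_\beta\le1$, put
$$\bar f=\int fk\,dv,\qquad g=f-\bar f,\qquad\Delta=\int g\hat k\,dv .$$
Since $\int gk\,dv=0$, we have $|\Delta|\le C\delta$. Using $\|\bar f\|_\beta\le C$, (2) and (3),
$$(\hat\nu\otimes\hat k)f-(\nu\otimes k)f=(\hat\nu-\nu)\bar f+\hat\nu\Delta=\nu\Delta+O(\eta^2).$$

We bound $\nu\Delta$ by returning to the training law. Put
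$$g^*(i,v)=\frac1{\mu(i)}\int\nu(i,j)\,g(i,j,v)\,dj,\qquad\Delta^*=\int g^*\hat k\,dv .$$
Then $\|g^*\|_\beta\le C$, $\int g^*k\,dv=0$ and $|\Delta^*|\le C\delta$. By (2), (3) and the hypothesis,
$$\nu\Delta=\mu\Delta^*=\hat\mu\Delta^*+O(\eta^2)=(\hat\mu\otimes\hat k-\mu\otimes k)g^*+O(\eta^2)=O(\eta^2).\qquad∎$$

**Lemma B.3 (Exact runs).** *Algorithm 1 terminates. With exact models and no noise, it samples from $P_{\mathbf x}(\mathbf y)$.*

*Proof.* Suppose (c) and (d) leave some $A\ne S$ unchanged. If $X$ is held and lies in $A$, then $A$ is a trap. Otherwise it is a hedge. Both are excluded, so the loop terminates.

Regard $Q[A]$ as a density on all of $\mathbf V$, under which the variables outside $A$ are uniform. Its conditional for $v\in A$ given $\mathbf V_{<v}$ is $q_A(v)$. If $X$ is not held, the data have density $Q[A]$ throughout. This is true at (b), and is preserved at (c) by (F1) and at (d) by (F2).

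Suppose $X$ is held. While $X\in A$, we have $T\subseteq A$. Since $\mathbf V_{\le X}=An(X)$, (F2) shows that $q_A(X)$ is then always the same function
$$e=Q[T]/Q[T\setminus X].$$
We claim that the data have density $\prod_{v\in A\setminus X}q_A(v)$. This equals $Q[A]/e$ while $X\in A$, and $Q[A]$ afterwards.

The claim holds at (b), and (F2) preserves it at (d). While $X\in A$, step (c) removes no member or parent of $T$. Hence $e$ does not depend on the integrated variables, and (F1) applies to $Q[A]/e$. Once $X\notin A$, (F1) applies directly.

In both cases the final models multiply to $Q[S]$ and ignore all inputs outside $S$ and its parents. The result follows from (F3). ∎

**Proof of Theorem 3.2.** Compare the noisy run with the exact noiseless run, drawing $\mathbf X$ uniformly in the final network. Both algorithms build finitely many networks. Each node is either uniform or a model trained on an earlier data set, with its inputs wired to distinct earlier nodes. Every law in the exact run is therefore regular.

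We show $\hat R\approx R$ for all data sets, by induction over the networks and over the nodes within each network. The real data are the same in both runs. At a model node, apply Lemma B.1 to the relevant columns of its training data. Then apply Lemma B.2, with $\nu$ the law of the preceding nodes. Uniform nodes and overwritten columns preserve $\approx$.

Thus the final laws of $(\mathbf X,\mathbf Y)$ satisfy $\hat R\approx R$. Their $\mathbf X$-marginals are both uniform, so $\mathrm{TV}\le H$ gives the first claim. For the second, test against $\pi(\mathbf x)f(\mathbf y)$, where $f$ is 1-Lipschitz and $f(0)=0$. ∎

### B.2 Traps

**Lemma B.4 (Watermarked SCMs).** *Suppose $(X,S)$ has a trap $F$. There are a constant $b>0$ and SCMs $\mathcal M_{a,K}$ on $G$, for $0\le a\le b$ and integers $K\ge1$, with the following properties. The SCM $\mathcal M_0=\mathcal M_{0,K}$ does not depend on $K$.*

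1. *Each has a smooth positive observational density, and lies in $\mathcal C$ if $a\le bK^{-\beta}$.*
2. *The forward conditionals of $\mathcal M_{a,K}$ and $\mathcal M_0$ agree, except those for $X$. These are within $a/K$ in $W_\infty$ at every input.*
3. *The two effects satisfy $\int W_1(P^{a,K}_{\mathbf x},P^0_{\mathbf x})\,d\mathbf x\ge ca$.*

*Proof.* Let $\sigma_v,\tau_v,\rho_v$ be the first three coordinates of $v$. Any others are independent and uniform. Put
$$\theta=a\cos(K\sigma_X),\qquad\alpha=\sum_{v\in T\setminus X}\sigma_v,\qquad\gamma=\sum_{v\in S}\tau_v .$$
Fix a child $s\in S$ of $X$, and take $b\le20^{-n}$.

**Step 1: gadgets.** A *gadget* consists of a bidirected-connected set $B$ and a phase $\xi_v$ for each $v\in B$. Orient a bidirected spanning tree of $B$, and add a fresh uniform angle to the latent variable of each tree edge. Let $u_v$ be the sum of the angles entering $v$ minus the sum of those leaving it. For nonempty $B'\subseteq B$,
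$$\mathbb E\prod_{v\in B'}\cos(\xi_v+u_v)=\begin{cases}2^{1-|B|}\cos\big(\sum_{v\in B}\xi_v\big),&B'=B,\\0,&B'\ne B.\end{cases}\tag{4}$$
To see this, expand the cosines into exponentials. Each term gives a sign $\pm1$ to every vertex of $B'$, and $0$ to the others. It survives averaging exactly when these values agree across every tree edge.

We use five gadgets, each with a distinguished vertex.

- Gadget $T$ has $B=T$, phase $0$ at $X$, and phase $\sigma_v$ elsewhere. Its phases sum to $\alpha$. Its distinguished vertex is $X$.
- Gadget $S$ has $B=S$ and phases $\tau_v$, which sum to $\gamma$. Its distinguished vertex is $s$.
- For $m\in\{-1,1,2\}$, gadget $m$ has $B=F$ and distinguished vertex $s$. Start with $\xi_v=\tau_v1_{v\in S}+m\sigma_v1_{v\in T\setminus X}$. Every $w\in F$ outside $S\cup(T\setminus X)$, including $X$, has a child in $F$. Add $\sigma_w$ to $\xi_w$ and subtract it from the phase of one such child. The phases sum to $\gamma+m\alpha$.

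**Step 2: mechanisms.** Let $\iota=1$ if $S\cap T=\emptyset$, and $\iota=0$ otherwise. Give the gadgets the amplitudes
$$a_T=\theta,\qquad a_S=a_2=\frac{b\theta}2,\qquad a_{-1}=-\frac{\iota b\theta^2}4,\qquad a_1=b-\frac{\iota b\theta^2}4 .$$
For gadget $g$ on $B$, let $\kappa_v^g=20^{|B|-1}a_g$ at the distinguished vertex and $\kappa_v^g=1/10$ elsewhere. Give $(\sigma_v,\tau_v)$ the conditional density
$$1+\sum_{g\text{ containing }v}\kappa_v^g\cos(\xi_v^g+u_v^g).$$

This is at least $1/2$, and it depends only on $v$, its parents and its incident latents. Each summand integrates to zero over $(\sigma_v,\tau_v)$. For $X$ in gadget $T$, this holds because $\theta$ has mean zero. In every other case the phase contains a coordinate of $v$ with a nonzero integer coefficient, and $\kappa_v^g$ does not depend on $v$.

Multiply these densities and average over the latents. By (4), a surviving term uses each gadget at all of its vertices or at none. Each vertex contributes at most one gadget, and $F$ meets both $S$ and $T$. So two gadgets can appear together only if they are $S$ and $T$ and $\iota=1$. The density of all the $\sigma$ and $\tau$ coordinates is therefore
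$$1+a_T\cos\alpha+a_S\cos\gamma+\iota a_Ta_S\cos\alpha\cos\gamma+\sum_ma_m\cos(\gamma+m\alpha).$$
By the product formula for cosines, this equals
$$(1+\theta\cos\alpha)\,\big(1+b\cos(\gamma+\alpha)\big).\tag{5}$$
Under $do(\mathbf x)$, the factors of the treatments are absent. Only gadget $S$ survives, and the density is
$$1+\tfrac{b\theta}2\cos\gamma .\tag{6}$$

**Step 3: carrying the signal to $\mathbf Y$.** For each $w\in D\setminus\mathbf Y$ choose a child $\mathrm{next}(w)\in D$. For $v\in D$, set
$$\rho_v=\tau_v1_{v\in S}+\sum_{w:\,\mathrm{next}(w)=v}\rho_w+\zeta_v,$$
where the $\zeta_v$ are independent with density $1+b\cos\zeta$. Outside $D$, let $\rho_v$ be uniform. Then $\sum_{y\in\mathbf Y}\rho_y=\gamma+\sum_{v\in D}\zeta_v$, so (6) gives
$$\mathbb E_{\mathbf x}\cos\Big(\sum_{y\in\mathbf Y}\rho_y\Big)=(b/2)^{|D|}\,\frac{b\theta}4 .$$
This test function is $\sqrt n$-Lipschitz, and $\int|\theta|\,d\mathbf x=2a/\pi$. This proves property 3.

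The observational density is (5) times $\prod_{v\in D}(1+b\cos\zeta_v)$, with each $\zeta_v$ written as a linear form in the observed coordinates. If $a\le bK^{-\beta}$, then $\|\theta\|_\beta\le3b$, and so $\|p-1\|_\beta\le Cb$. Choosing $b$ small proves property 1.

**Step 4: forward conditionals.** Let $A$ be ancestral. Integrating out the $\rho_v$ with $v\notin A$, in reverse order, removes their factors from Step 3. If $S\not\subseteq A$, integrating out a missing $\tau_v$ removes the second factor of (5). If $X\notin A$, then $s\notin A$, so that factor is gone, and integrating out $\sigma_X$ removes the first.

The remaining factors involve only variables of $A$, because $S\subseteq A$ implies $X\in A$, and $X\in A$ implies $T\subseteq A$. Thus the marginal on $A$ depends on $\theta$ only through the factor $1+\theta\cos\alpha$, which is present exactly when $X\in A$.

Taking ratios, every forward conditional of $X$ equals $1+\theta\cos\alpha$, and no other depends on $\theta$. The increasing map
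$$\sigma\mapsto\sigma+(a/K)\cos\alpha\,\sin(K\sigma)$$
pushes this density to the uniform one and moves no point by more than $a/K$. This proves property 2. ∎

**Proof of Theorem 3.3.** (a) Take $a=b$ and $K\ge1/\varepsilon$. The exact conditionals of $\mathcal M_{a,K}$ are $\varepsilon$-accurate for $\mathcal M_0$. Given them, a sound procedure returns the effect of $\mathcal M_{a,K}$. Its error for $\mathcal M_0$ is at least $cb$.

(b) Take $K=\lceil\varepsilon^{-1/(1+\beta)}\rceil$ and $a=bK^{-\beta}$. Both SCMs now lie in $\mathcal C$, and the same models are $\varepsilon$-accurate for both. By the triangle inequality, any procedure has expected error at least $ca/2$ for one of them. Theorem 3.2 gives the matching upper bound, since $W_1\le C\cdot\mathrm{TV}$ on the torus. ∎

### B.3 The faster rates

**Proof of Theorem 3.4.** *Upper bound.* Fix $x$. The treatment is held in every branch whose $S$ contains a child of $X$. In such a branch, condition every data set on $X=x$. The resulting exact laws are regular, uniformly in $x$. We repeat the induction of Theorem 3.2 for these laws.

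A model trained on real data remains $\varepsilon$-accurate when its treatment input, if any, is fixed to $x$. Lemma B.1 applies to it with $\hat\mu=\mu$ uniform and $\tilde k=k$.

In every synthetic data set of the branch, $X$ is uniform and independent of its predecessors. So for $v<X$, the training conditional is unchanged by conditioning on $X=x$. For $v>X$, the model takes $x$ as an input. In both cases the model is $\varepsilon$-accurate for the data conditioned on $X=x$. Lemmas B.1 and B.2 therefore apply throughout the branch, with constants independent of $x$.

In the other branches, the induction of Theorem 3.2 applies without conditioning. Their final models read a fresh uniform node in place of $x$. Applying Lemma B.2 along the final network gives $\hat P_x\approx P_x$. Testing against Lipschitz functions gives $W_1(\hat P_x,P_x)\le C\eta^2$.

*Lower bounds.* Compare the uniform SCM with one in which a single $y\in\mathbf Y$ has density $1+b\varepsilon\cos\sigma_y$. Their forward conditionals are within $\varepsilon$, and their effects differ by at least $c\varepsilon$. This settles $\beta=1$.

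If $D\ne\mathbf Y$, there is an edge $w\to y$ with $w\in D\setminus\mathbf Y$ and $y\in\mathbf Y$. Take $a$ and $K$ as in Theorem 3.3(b). Give $y$ the density $1+a\cos(K\sigma_w)\cos\sigma_y$. Give $w$ either the uniform density or $1+a\cos(K\sigma_w)$, and let all other variables be uniform. Both SCMs lie in $\mathcal C$ for small $b$, and their forward conditionals are within $a/K\le\varepsilon$. Their values of $\mathbb E_x\cos\sigma_y$ are $0$ and $a^2/4$. Hence $\mathcal R(\varepsilon)\ge c\varepsilon^{2\beta/(1+\beta)}$. ∎

**Proof of Proposition 3.6.** Choose any SCM in $\mathcal C$ for which the given models are $\varepsilon$-accurate, and return its effect. Let $p'$ be its density, and fix $\mathbf x$.

Call functions $f,f'$ *near* if both are at least $c$, both have $\|\cdot\|_\beta\le C$, and $|\int(f-f')g|\le C\varepsilon\|g\|_\beta$ for all $g$. Since $\beta=1$, Kantorovich duality shows that $p(\cdot\mid\mathbf x')$ and $p'(\cdot\mid\mathbf x')$ are near for every subvector $\mathbf x'$ of $\mathbf x$. Nearness survives integration and the addition of unused arguments. It also survives products and reciprocals, because
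$$f_1f_2-f_1'f_2'=(f_1-f_1')f_2+f_1'(f_2-f_2'),\qquad\frac1f-\frac1{f'}=\frac{f'-f}{ff'} ,$$
and each Lipschitz multiplier can be absorbed into $g$.

By (F1)–(F3), $P_{\mathbf x}(\mathbf y)$ is built with these operations from copies of $p$. In each copy, some subvector $\mathbf x'$ is fixed and the other arguments are distinct variables. Replace each copy by $p(\cdot\mid\mathbf x')$. This multiplies the expression by a positive constant, which we remove by dividing by its integral over $\mathbf y$. The same construction applies to $p'$. Hence $P_{\mathbf x}$ and $P'_{\mathbf x}$ are near, and $W_1(P_{\mathbf x},P'_{\mathbf x})\le C\varepsilon$. ∎
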